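\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{times}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{A.\arabic{proposition}}

\begin{document}

\title{\bf A Counting Proof of the Limit Theorem for the Functional Kendall's Tau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jadhav and Ma test for association between a random function and a scalar by integrating the square of a pointwise Kendall's Tau. They derive the null distribution from the central limit theorem for U-statistics in a Hilbert space. We obtain it from a single count of pairs of indices, which shows that the moments of the normalized statistic converge to those of the squared norm of a Gaussian process. The proof needs no Hoeffding decomposition, no central limit theorem, no eigenfunction expansion and no tightness argument in a function space. It places no moment condition on the curves and is valid under alternatives as well. The limit theorem for sparse data is a special case, and a shorter count gives the consistency of the covariance estimator with an explicit rate.
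\end{abstract}

\section{INTRODUCTION}

Testing whether a random curve is related to a scalar outcome is a basic task in functional data analysis. \citet{jadhav} approach it through concordance: they compute Kendall's Tau between the outcome and the value of the curve at each time, square it, and integrate over time. Their main result, Theorem 2.1, identifies the limiting null distribution as that of the squared norm of a Gaussian random function. They deduce it from the central limit theorem for U-statistics in a Hilbert space \citep[Theorem 4.2.2]{borovskikh}.

The shortest argument along this route that we know has four stages. The statistic is split into a sum of independent functions and a degenerate remainder, as in \citet{hoeffding48}, and the remainder is shown to be negligible. The multivariate central limit theorem is applied to finite-dimensional projections of the sum. A tightness or truncation argument removes the projections. Finally, Slutsky's lemma and the continuous mapping theorem return to the test statistic. Recent work starts from the same decomposition. \citet{giraudo} combines it with coupling to treat dependent data. \citet{chakraborty} combine it with Stein's method to obtain Berry--Esseen bounds for the norm. General results on integral functionals, such as those of \citet{cremers}, can replace the third stage, but they still need the finite-dimensional limit theorem as input.

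In this article, we replace all four stages by one computation. A moment of the statistic is a sum over lists of pairs of observations. Only the lists in which these pairs are linked two by two matter in the limit, and they add up to the corresponding Gaussian moment. Counting of this kind is classical for the scalar Kendall's Tau, whose asymptotic normality was first established through moments \citep{kendall,daniels,danielskendall,hoeffding47}. Its formulation in terms of graphs is familiar from subgraph counts \citep{rucinski}. We claim no credit for the technique. Our observation is that the count never looks at the times at which the curves are evaluated. Its error is therefore uniform in those times and can be integrated, so that the functional theorem costs one line more than the scalar one. The only results we quote in the proof are the formula for Gaussian moments and the method of moments on the real line.

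Section 2 defines the statistic and states the results, first for fully observed curves and then for sparse data. It also makes explicit a normalizing factor and a condition on ties that the original statement needs. Section 3 discusses the scope of the argument, and the Appendix contains the proofs.

\section{METHODOLOGY}

\subsection{Functional Data}

Let $Z_i=(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $Z=(Y,X)$, where $Y$ is real and $X$ is a random function on $I=[0,1]$. We take $X(t)$ to be jointly measurable in $(Z,t)$, as it is when the curves are continuous. Integrals are over $I$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2(I)$. The null hypothesis is
\[
H_0:\quad Y \text{ is independent of } X(t) \text{ for each } t\in I.
\]
This does not require $Y$ to be independent of the whole curve. With $\mathcal{I}$ denoting an indicator, put
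\[
h_{ij}(t)=\mathcal{I}[(Y_i-Y_j)(X_i(t)-X_j(t))>0]-\tfrac12 .
\]
The statistic of \citet{jadhav} is
\begin{equation}\label{stat}
T=\|U_n\|^2,\qquad\text{where}\quad U_n(t)=\binom{n}{2}^{-1}\sum_{1\le i<j\le n}h_{ij}(t).
\end{equation}
To describe its limit, define
\[
\theta(t)=E\,h_{12}(t),\qquad V(t)=E[h_{12}(t)\mid Z_1],\qquad c(s,t)=\mathrm{cov}\{V(s),V(t)\}.
\]
Since $|V|\le 1/2$, we have $|c|\le 1/4$. The covariance operator $\mathcal{C}$ of $V$ is the integral operator with kernel $c$. As usual, $\Gamma\sim G.P.(0,\mathcal{C})$ denotes a jointly measurable centered Gaussian process with covariance function $c$.\footnote{For instance, $\Gamma(t)=\sum_k N_k\,E[\psi_k\{V(t)-\theta(t)\}]$, where the $N_k$ are independent standard normal variables and the $\psi_k$ form an orthonormal basis of the closed span of the variables $V(t)-\theta(t)$ in $L^2(P)$. This span is separable by joint measurability, and the covariance is $c$ by Parseval's identity. The proofs do not use this representation.}

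Under $H_0$, the differences $Y_1-Y_2$ and $X_1(t)-X_2(t)$ are independent and symmetric about zero. When $Y$ has a continuous distribution, it follows that
\[
\theta(t)=-\tfrac12\,P\{X_1(t)=X_2(t)\}.
\]
\citet{jadhav} assume that $Y$ is continuous and use the centering $\theta=0$ throughout. By the last display, this centering holds almost everywhere exactly under the following condition.

\begin{assumption}\label{ties}
The distribution of $Y$ is continuous, and so is that of $X(t)$ for almost every $t\in I$.
\end{assumption}

Their further assumption that $E\|X\|^4<\infty$ will not be needed. All limits below are as $n\to\infty$.

\begin{theorem}\label{thm1}
Let $\Gamma\sim G.P.(0,\mathcal{C})$. For every distribution of $Z$,
\[
\frac n4\,\|U_n-\theta\|^2\;\to\;\int\Gamma^2(t)\,dt
\]
in distribution, and each moment converges with error $O(1/n)$. In particular, under $H_0$ and Assumption \ref{ties}, $nT/4\to\int\Gamma^2(t)\,dt$ in distribution.
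\end{theorem}

\begin{remark}\label{scale}
\rm The last assertion is Theorem 2.1 of \citet{jadhav}, where it is printed without the factor $n/4$. That factor is necessary. Let $F$ and $F_t$ be the distribution functions of $Y$ and $X(t)$. Under $H_0$ and Assumption \ref{ties}, for almost every $t$,
\[
V(t)=2\{F(Y_1)-\tfrac12\}\{F_t(X_1(t))-\tfrac12\},\qquad c(t,t)=4/12^2=1/36 .
\]
The limit therefore has mean $1/36$, whereas the unscaled $T$ tends to zero in probability. The condition on $X(t)$ is also necessary: if it fails under $H_0$, then $T\to\|\theta\|^2>0$ in probability and $nT$ diverges.
\end{remark}

Critical values depend on the unknown operator $\mathcal{C}$. It is estimated by
\[
\mathcal{C}_w(x)=\frac1n\sum_{i=1}^n\langle W_i,x\rangle W_i,\qquad\text{where}\quad W_i(t)=\frac1n\sum_{j=1}^n h_{ij}(t).
\]
Let $\|\cdot\|_S$ be the Hilbert--Schmidt norm, which for an integral operator equals the $L^2(I^2)$ norm of its kernel. Theorem 2.2 of \citet{jadhav} states that $E\|\mathcal{C}_w-\mathcal{C}\|_S^2\to0$, and its proof uses the multivariate Glivenko--Cantelli theorem and the consistency of sample covariance operators. Counting indices avoids both and gives a rate.

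\begin{theorem}\label{thm2}
Under $H_0$ and Assumption \ref{ties}, $E\|\mathcal{C}_w-\mathcal{C}\|_S^2\le 15/(4n)$.
\end{theorem}

\subsection{Sparsely Observed Functional Data}

Suppose now that the $i$th curve is seen only through finitely many values $G_{ij}=X_i(T_{ij})+\varepsilon_{ij}$, taken at random times with centered errors of variance $\sigma^2>0$. The subjects are still independent and identically distributed. Let $X$ have continuous mean function $\mu$ and continuous covariance function $R$. Following \citet{yao}, \citet{jadhav} replace $X_i$ by its predictor, which in closed form is
\[
\widetilde X_i(t)=\mu(t)+\sum_{j,l}R(t,T_{ij})\,(\Sigma_i^{-1})_{jl}\,\{G_{il}-\mu(T_{il})\},
\]
where $(\Sigma_i)_{jl}=R(T_{ij},T_{il})+\sigma^2\delta_{jl}$. Define $\widetilde T$ and $\widetilde{\mathcal{C}}$ as $T$ and $\mathcal{C}$ were defined, with $\widetilde X_i$ in place of $X_i$. As those authors point out, $\widetilde T$ tests for association between $Y$ and the predicted curve $\widetilde X$. The corresponding null hypothesis holds, for example, when each outcome is independent of that subject's observation times and measurements. Their Theorem 2.3, normalized as in Remark \ref{scale}, reads as follows.

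\begin{theorem}\label{thm3}
If $H_0$ and Assumption \ref{ties} hold for $(Y,\widetilde X)$, then $n\widetilde T/4\to\int\widetilde\Gamma^2(t)\,dt$ in distribution, where $\widetilde\Gamma\sim G.P.(0,\widetilde{\mathcal{C}})$.
\end{theorem}

This is Theorem \ref{thm1} applied to the pairs $(Y_i,\widetilde X_i)$, which are independent and identically distributed and have continuous curves.

\section{CONCLUSION}

We have derived the limiting distribution of the functional Kendall's Tau directly from its moments. The argument uses only that the concordance kernel is bounded and symmetric, so it applies unchanged to any other jointly measurable kernel with these properties, and to any probability measure on the set of times.

The simplicity comes from boundedness and from working with the squared norm, which is all that the test requires. The general theory in Hilbert spaces remains the appropriate tool for kernels that have only two moments. For sparse data we have treated the predictor with known $\mu$, $R$ and $\sigma^2$. The effect of estimating them, which is the subject of Theorems 2.4 and 2.5 of \citet{jadhav}, is a separate question that we do not address.

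\section*{Appendix}

We begin with the two textbook facts on which the proof of Theorem \ref{thm1} relies. A \emph{pairing} of $\{1,\dots,2m\}$ is a partition into $m$ sets of size two. There are $1\cdot3\cdots(2m-1)\le 2^m m!$ pairings.

\medskip\noindent
\emph{Gaussian moments} \citep{isserlis}. For a centered Gaussian process $\Gamma$ with covariance function $c$, and any times $t_1,\dots,t_{2m}$, not necessarily distinct,
\begin{equation}\label{wick}
E\prod_{a=1}^{2m}\Gamma(t_a)=\sum_{\pi}\prod_{\{a,b\}\in\pi}c(t_a,t_b),
\end{equation}
where $\pi$ runs over the pairings of $\{1,\dots,2m\}$.

\medskip\noindent
\emph{Method of moments} \citep[Theorems 30.1 and 30.2]{billingsley}. Let $Q_n$ and $Q$ be real random variables with moments of all orders. If $EQ_n^m\to EQ^m$ for every $m\ge1$, and $\sum_m (EQ^m)\,r^m/m!$ has a positive radius of convergence, then $Q_n\to Q$ in distribution.

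\medskip
Call a set $e=\{i,j\}$ of two distinct indices from $\{1,\dots,n\}$ an \emph{edge}, and put $g_e=h_{ij}-\theta$. Then $|g_e(t)|\le1$ and $Eg_e(t)=0$. For distinct $i,j,k$, conditioning on $Z_i$ gives
\begin{equation}\label{path}
E\big[g_{\{i,j\}}(s)\,g_{\{i,k\}}(t)\big]=c(s,t).
\end{equation}
The quantity in Theorem \ref{thm1} is $\|S_n\|^2$, where
\[
S_n=\frac{\sqrt n}{2}\,(U_n-\theta)=\frac{1}{\sqrt n\,(n-1)}\sum_e g_e .
\]

\begin{proposition}\label{count}
For each fixed $m\ge1$, uniformly in $t_1,\dots,t_{2m}\in I$,
\[
E\prod_{a=1}^{2m}S_n(t_a)=E\prod_{a=1}^{2m}\Gamma(t_a)+O(1/n).
\]
\end{proposition}

\noindent\textbf{Proof.} Let $n\ge 3m$. Expanding the product,
\begin{equation}\label{expand}
n^m(n-1)^{2m}\,E\prod_{a=1}^{2m}S_n(t_a)=\sum_{e_1,\dots,e_{2m}}E\prod_{a=1}^{2m}g_{e_a}(t_a).
\end{equation}
View each list $(e_1,\dots,e_{2m})$ as a graph on the indices occurring in it, with repeated edges counted separately. Different connected components involve different observations, so the expectation factors over the components. It vanishes if some component has only one edge, and we discard all such lists.

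Each remaining list has at most $m$ components. A connected graph has at most one more vertex than it has edges, so the list has at most $2m+m=3m$ vertices. Equality holds exactly when there are $m$ components, each with two edges and three vertices.

There are at most $\binom{n}{3m-1}\binom{3m-1}{2}^{2m}=O(n^{3m-1})$ lists with fewer than $3m$ vertices, and each contributes at most $1$ in absolute value.

A remaining list with $3m$ vertices is specified uniquely by a pairing $\pi$, which records which edges share a component, and by a triple $(i,j,k)$ for each pair $a<b$ of $\pi$, with $e_a=\{i,j\}$ and $e_b=\{i,k\}$. The only constraint is that all $3m$ indices are distinct. By \eqref{path}, such a list contributes $\prod_{\{a,b\}\in\pi}c(t_a,t_b)$. Hence the right side of \eqref{expand} equals
\[
n(n-1)\cdots(n-3m+1)\sum_\pi\prod_{\{a,b\}\in\pi}c(t_a,t_b)+O(n^{3m-1}),
\]
with an implied constant that depends only on $m$. Divide by $n^m(n-1)^{2m}$, and use $|c|\le1/4$ and \eqref{wick}. \hfill$\square$

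\bigskip
\noindent\textbf{Proof of Theorem \ref{thm1}.} Apply Proposition \ref{count} at the times $s_1,s_1,\dots,s_m,s_m$ and integrate over $I^m$. By Tonelli's theorem,
\[
E\|S_n\|^{2m}=\int_{I^m}E\prod_{a=1}^m S_n^2(s_a)\,ds_1\cdots ds_m=E\|\Gamma\|^{2m}+O(1/n).
\]
By \eqref{wick} and $|c|\le1/4$, we have $E\|\Gamma\|^{2m}\le 2^m m!\,4^{-m}\le m!$. The method of moments therefore gives $\|S_n\|^2\to\|\Gamma\|^2$ in distribution. Under $H_0$ and Assumption \ref{ties}, $\theta=0$ almost everywhere, so $\|S_n\|^2=nT/4$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm2}.} The kernel of $\mathcal{C}_w-\mathcal{C}$ at $(s,t)$ is
\[
n^{-3}\sum_{i,j,k=1}^n D_{ijk},\qquad\text{where}\quad D_{ijk}=h_{ij}(s)h_{ik}(t)-c(s,t),\quad |D_{ijk}|\le\tfrac12 .
\]
For almost every $(s,t)$ we have $\theta(s)=\theta(t)=0$, and then \eqref{path} gives $ED_{ijk}=0$ for distinct $i,j,k$. By independence, $E[D_{ijk}D_{i'j'k'}]=0$ whenever all six indices are distinct. At most $\binom62 n^5=15n^5$ choices of the six indices contain a repetition, and each contributes at most $1/4$. The kernel thus has second moment at most $15/(4n)$ almost everywhere. Integrating over $I^2$ completes the proof. \hfill$\square$

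\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{billingsley}
Billingsley, P. (1995), \emph{Probability and Measure}, 3rd ed., Wiley.

\bibitem[Borovskikh(1996)]{borovskikh}
Borovskikh, Yu. V. (1996), \emph{U-Statistics in Banach Spaces}, VSP.

\bibitem[Chakraborty and Das(2026)]{chakraborty}
Chakraborty, N., and Das, S. (2026), ``Berry--Esseen bounds and bootstrap approximations for the Hilbert-space norm of U-statistics'', arXiv:2608.25463.

\bibitem[Cremers and Kadelka(1986)]{cremers}
Cremers, H., and Kadelka, D. (1986), ``On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$'', \emph{Stochastic Processes and their Applications}, 21, 305--317.

\bibitem[Daniels(1944)]{daniels}
Daniels, H. E. (1944), ``The relation between measures of correlation in the universe of sample permutations'', \emph{Biometrika}, 33, 129--135.

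\bibitem[Daniels and Kendall(1947)]{danielskendall}
Daniels, H. E., and Kendall, M. G. (1947), ``The significance of rank correlations where parental correlation exists'', \emph{Biometrika}, 34, 197--208.

\bibitem[Giraudo(2023)]{giraudo}
Giraudo, D. (2023), ``Functional central limit theorem and Marcinkiewicz strong law of large numbers for Hilbert-valued U-statistics of absolutely regular data'', arXiv:2311.05202.

\bibitem[Hoeffding(1947)]{hoeffding47}
Hoeffding, W. (1947), ``On the distribution of the rank correlation coefficient $\tau$ when the variates are not independent'', \emph{Biometrika}, 34, 183--196.

\bibitem[Hoeffding(1948)]{hoeffding48}
Hoeffding, W. (1948), ``A class of statistics with asymptotically normal distribution'', \emph{Annals of Mathematical Statistics}, 19, 293--325.

\bibitem[Isserlis(1918)]{isserlis}
Isserlis, L. (1918), ``On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables'', \emph{Biometrika}, 12, 134--139.

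\bibitem[Jadhav and Ma(2019)]{jadhav}
Jadhav, S., and Ma, S. (2019), ``Kendall's Tau for functional data analysis'', arXiv:1912.03725.

\bibitem[Kendall(1938)]{kendall}
Kendall, M. G. (1938), ``A new measure of rank correlation'', \emph{Biometrika}, 30, 81--93.

\bibitem[Ruci\'nski(1988)]{rucinski}
Ruci\'nski, A. (1988), ``When are small subgraphs of a random graph normally distributed?'', \emph{Probability Theory and Related Fields}, 78, 1--10.

\bibitem[Yao et~al.(2005)]{yao}
Yao, F., M\"uller, H.-G., and Wang, J.-L. (2005), ``Functional data analysis for sparse longitudinal data'', \emph{Journal of the American Statistical Association}, 100, 577--590.

\end{thebibliography}

\end{document}
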